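# Which Feature Importance Disparities Can Be Found Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data bias investigation looks for a subgroup, defined by sensitive attributes, in which some feature matters much more or much less than it does in the population. Chang, Fishman and Neel reduce this search to cost-sensitive classification (CSC) when importance is a sum of pointwise scores and the output may be a distribution over subgroups. We determine, for every continuous importance notion, what a reduction to CSC can achieve when one subgroup must be named. A single nonadaptive algorithm is optimal for all notions, and its number of oracle calls is independent of the dataset and the subgroup class. Any stronger guarantee needs exponentially many calls, and is NP-hard on one fixed class whose CSC problem is exactly solvable in polynomial time. For the importance of a single feature, disparities can be detected if and only if the notion has convex level sets. The size-weighted disparity can be maximized if and only if the notion is separable, and we give the optimal approximation ratio in all other cases. In particular, detection is hard for every nonzero notion that vanishes on independent data, including permutation importance and regression slopes.

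## 1 Introduction

A feature can predict the outcome well in a population and mean something quite different inside one of its subgroups. Chang, Fishman and Neel (2024) call this a *feature importance disparity* (FID) and propose it as a starting point for investigating bias in data. The subgroups of interest combine several sensitive attributes, so there are too many to enumerate. The usual response is to reduce the search to cost-sensitive classification over the subgroup class, for which good heuristics exist.

Chang et al. give such a reduction for *separable* notions, which add up a fixed score over the members of a subgroup. Their analysis leaves two gaps. First, the notions that describe relationships in the data are usually not separable, because they refit or re-evaluate a model inside the subgroup. For their example, the regression coefficient, they use local search. Second, their guarantee concerns a distribution over subgroups. An analyst needs one subgroup to investigate, and they select it heuristically.

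Both gaps are cases of one question. *If classification over the subgroup class is easy, for which importance notions can we find a subgroup with a large disparity, and how close to the largest disparity can we get?* We answer it for all continuous notions.

### 1.1 Case Study: A Subgroup the Oracle Does Not Return

Take a binary feature $x$ and a binary outcome $y$, with all four combinations equally common. Measure importance by the least-squares slope of $y$ on $x$, which is zero in the population. The table describes three kinds of subgroup by the fraction of each combination that they contain. Each covers 40% of the data.

| Kind | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ | Slope |
|---|---|---|---|---|---|
| A | .9 | .3 | .3 | .1 | 0 |
| B | .1 | .3 | .3 | .9 | 0 |
| C | .5 | .3 | .3 | .5 | 1/4 |

Row C is the average of rows A and B, so this is an instance of Simpson's paradox. Let the class contain every set of kind A, every set of kind B, and one random set of kind C. Unless a cost vector is already correlated with that random set, some set of kind A or B is at least as cheap. The oracle therefore almost never reveals the only subgroup with a disparity.

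Passing to distributions over subgroups does not settle the matter. An even mixture of an A and a B, read as a fractional subgroup, has slope $1/4$ whether or not the class contains a C.

### 1.2 Results

Our main result, Theorem 4.1, says that this kind of masking is the only obstruction and that it is always an obstruction. If a guarantee is not ruled out by a mask, a constant number of CSC calls achieves it. If it is ruled out, it needs $2^{\Omega(n)}$ calls on $n$ individuals. It is then also NP-hard on a fixed class with polynomial-time CSC, so reductions that inspect the class are ruled out too, unless P = NP.

For the importance of one feature, Theorems 4.2 and 4.3 give the following classification.

| Notion | Detecting a disparity | Best ratio for size-weighted FID |
|---|---|---|
| Separable | efficient | $1$ |
| Convex level sets, not separable | efficient | $\rho(F)<1$, given by (1) |
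| All others | hard | $0$ |

Section 5 draws four consequences.

1. Detection is hard for every nonzero notion that assigns no importance to independent features.
2. For ridge regression on $d\ge2$ features, detection is hard for a named coefficient. If the algorithm may choose the coefficient, the optimal ratio is $\Theta(d^{-1/2})$.
3. Under size constraints, no efficient reduction finds a good single subgroup, even for separable notions.
4. Under the Small Set Expansion Hypothesis, the hardness of detecting dependence already occurs for monotone subgroups, where CSC is a minimum cut.

## 2 Related Work

**Rich Subgroups.** Kearns et al. (2018) show that auditing statistical parity or false positive rates is equivalent to weak agnostic learning. Related reductions appear in Agarwal et al. (2018) and Hébert-Johnson et al. (2018). We determine the statistics for which auditing reduces to learning. The hardness results of Kearns et al. and Hsu et al. (2024) come from the hardness of learning the class, whereas ours hold when learning is easy. The NP-hardness result of Chang et al. encodes a graph in the importance notion. Here the notion is arbitrary and fixed in advance.

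**Elicitation.** Convex level sets are necessary for a statistic to be elicited by a loss function (Osband, 1985), and sufficient under regularity conditions (Steinwart et al., 2014). Noarov and Roth (2023) show that elicitability governs whether multicalibrated predictors exist. We show that the same condition is the computational boundary for auditing.

**Anomalous Subgroup Discovery.** Duivesteijn et al. (2012) search for subgroups with unusual regression coefficients. Neill (2012) uses quasi-convexity to maximize scan statistics over all subsets. Chang et al. raise the question of extending subset scanning to rich subgroups. Theorem 4.1 shows that a CSC oracle does this exactly for the quasi-convex scores.

**Nonlinear Optimization with a Linear Oracle.** Recovering a low-dimensional convex hull from linear queries is a known technique (Onn and Rothblum, 2004; Berstein et al., 2008; Diakonikolas and Yannakakis, 2008), and Algorithm 1 is an instance of it. What is new is its optimality for every objective.

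The closest lower bounds are those of Lee, Onn and Weismantel (2009, 2010). They hide a solution among all sets with prescribed counts, as we do, for particular objectives that they construct. Their bound for approximate optimization is $2^{\Omega(\sqrt n)}$. Other particular objectives are treated by Chen et al. (2017) and Bruggmann and Zenklusen (2017). We take the idea of turning a query bound into NP-hardness through list decoding from Dobzinski and Vondrák (2012), who used it for submodular value oracles.

## 3 Preliminaries

A dataset consists of $n$ individuals. Individual $i$ has sensitive attributes $a_i$ and a *record* $z_i$ in a compact metric space $Z$. The record holds whatever the importance notion reads, such as features, a label or a local explanation. A subgroup class $\mathcal G$ is a nonempty set of $\{0,1\}$-valued functions of the sensitive attributes. Write

$$P_n=\frac1n\sum_i\delta_{z_i},\qquad \mu_g=\frac1n\sum_i g(a_i)\,\delta_{z_i},\qquad |g|=|\mu_g|,\qquad P_g=\mu_g/|g|,$$

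where $|\mu|$ denotes total mass.

Let $\mathcal P$ be the probability measures on $Z$, and $\mathcal M$ the nonnegative measures of mass at most one. Both are compact in the weak topology. This topology is metrized by

$$\operatorname{dist}(\mu,\nu)=\max_{v\in\mathcal B}\int v\,d(\mu-\nu),$$

where $\mathcal B$ is the set of 1-Lipschitz functions $Z\to[-1,1]$. The set $\mathcal B$ is convex, and compact in the uniform norm.

**Definition 3.1** (Importance and disparity). An *importance notion* is a continuous map $F:\mathcal P\to\mathbb R^d$, with one coordinate for each feature under investigation. It is *separable* if $F(P)=\int f\,dP$ for some $f$. For a nonempty subgroup,

$$\mathrm{FID}(g)=\|F(P_g)-F(P_n)\|,$$

where $\|\cdot\|$ is the maximum norm.

Maximizing FID is thus a search over feature–subgroup pairs. For $d=1$ and separable $F$, it is the empirical AVG-FID of Chang et al.

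**Definition 3.2** (Objective). An *objective* is a continuous function $\Phi:\mathcal M\times\mathcal P\to[0,\infty)$ with $\Phi(0,P)=0$. Write $\Phi(g)=\Phi(\mu_g,P_n)$ and $\mathrm{OPT}=\max_{g\in\mathcal G}\Phi(g)$. The *size-weighted FID* is the objective

$$\Phi_F(\mu,P)=|\mu|\cdot\|F(\mu/|\mu|)-F(P)\|.$$

Weighting by size follows Kearns et al. (2018). The function $\Phi_F$ is continuous at $\mu=0$ because $F$ is bounded.

**Definition 3.3** (CSC oracle). Given $w\in\mathbb R^n$, the oracle returns some $g\in\mathcal G$ maximizing $\sum_iw_i\,g(a_i)$.

**Definition 3.4** (Mask). For $0<s\le c$, a *$(c,s)$-mask* for $\Phi$ consists of $P\in\mathcal P$, measures $\mu_1,\dots,\mu_m\le P$ in $\mathcal M$, and a convex combination $\mu$ of them, such that

$$\Phi(\mu,P)>c\qquad\text{and}\qquad\Phi(\mu_r,P)<s\quad\text{for all }r.$$

Appendix C constructs one class $\mathcal G^*$ for which CSC is solvable exactly, in deterministic polynomial time, on every dataset.

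**Definition 3.5** (Hardness). Two kinds of instance are *hard to separate* if both of the following hold.

1. Telling them apart is NP-hard when the class is $\mathcal G^*$.
2. For infinitely many $n$, any randomized algorithm that accesses the class only through a CSC oracle needs $2^{\Omega(n)}$ calls, in the worst case, to tell them apart with probability $2/3$.

In each of our hardness results the records come from a fixed finite subset of $Z$.

## 4 Optimizing for FID

We first state the main theorem, for an arbitrary objective. Algorithm 1 (Appendix B) calls the oracle once for each function in a fixed net of $\mathcal B$ and returns the best answer.

**Theorem 4.1.** *Let $\Phi$ be an objective and let $0<s\le c$.*

*(a) Suppose $\Phi$ has no $(c,s)$-mask. For every $\varepsilon>0$, Algorithm 1 returns $g\in\mathcal G$ with $\Phi(g)\ge s$ whenever $\mathrm{OPT}\ge c+\varepsilon$. Its number of calls depends only on $\Phi$ and $\varepsilon$.*

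*(b) Suppose $\Phi$ has a $(c,s)$-mask. For some $\varepsilon>0$, the cases $\mathrm{OPT}\ge c+\varepsilon$ and $\mathrm{OPT}<s$ are hard to separate. The same two lower bounds apply to the search task in (a).*

The proof is in Appendices B and C. For (a), the oracle's answers approximately span the convex hull of all subgroup measures. If none of them scored well, they would form a mask. For (b), we fill the class with all sets having one of the measures $\mu_r$, and add sets of measure $\mu$ that encode the satisfying assignments of a formula. An added set can be the only best response to a query only if it is correlated with that query. In that case list decoding finds it, which keeps CSC in polynomial time.

Taking $s=c$ shows that $\Phi$ can be maximized to arbitrary additive accuracy exactly when $\Phi(\cdot,P)$ is quasi-convex on $\{\mu\le P\}$ for every $P$. Measured by the VC dimension $V$ of the class, the worst-case number of calls in Theorem 4.1 is $O(1)$ in case (a) and $2^{\Theta(V)}$ in case (b); see Appendix C.4.

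We now specialize to $\Phi_F$. For nonconstant $F$, define

$$\rho(F)=\inf\frac{\sum_r\lambda_r\|F(P_r)-F(P_0)\|}{\|F(\sum_r\lambda_rP_r)-F(P_0)\|}\in[0,1].\tag{1}$$

The infimum ranges over $P_0\in\mathcal P$ and finite mixtures $\sum_{r\geq1}\lambda_rP_r$ for which the denominator is nonzero. Call $F$ *Simpson-free* if, for every $P$, the set

$$K_P=\{\mu\in\mathcal M:\ \mu\le P,\ \Phi_F(\mu,P)=0\}$$

is convex. In words, blending two subpopulations with no disparity never creates one.

**Theorem 4.2.** *Let $F$ be a nonconstant importance notion and let $\Phi=\Phi_F$.*

*(a) For every $\varepsilon>0$, Algorithm 1 attains $\rho(F)\cdot\mathrm{OPT}-\varepsilon$ with $O_{F,\varepsilon}(1)$ calls. For every $\rho'\in(\rho(F),1]$ there is $c>0$ such that $\mathrm{OPT}>c$ and $\mathrm{OPT}<\rho'c$ are hard to separate.*

*(b) If $F$ is Simpson-free, then for every $c>0$ there is $s>0$ such that $O_{F,c}(1)$ calls find a subgroup of value at least $s$ whenever $\mathrm{OPT}\ge c$.*

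*(c) Otherwise* detection is hard*: there is $c>0$ such that $\mathrm{OPT}>c$ and $\mathrm{OPT}<s$ are hard to separate for every $s\in(0,c]$. This remains true for unweighted FID.*

For a single feature these conditions take a familiar form.

**Theorem 4.3.** *Let $F$ be a nonconstant notion with $d=1$.*

*(a) $\rho(F)=1$ if and only if $F$ is separable.*

*(b) $F$ is Simpson-free if and only if all its level sets are convex.*

*(c) If its level sets are convex, then $O_F(\log(1/\varepsilon))$ calls find a subgroup whose unweighted FID is within $\varepsilon$ of the largest.*

Both theorems are proved in Appendix D.

## 5 Consequences for Common Notions

The proofs for this section are in Appendices E and F.

### 5.1 Notions that Measure Dependence

Let $Z$ be the product of the feature spaces and the label space. A notion meant to describe relationships in the data should vanish when there are none. That requirement alone makes detection hard.

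**Corollary 5.1.** *Suppose $F$ is not identically zero, and $F(P)=0$ whenever the features and the label are mutually independent under $P$. Then detection is hard. For $d=1$, it suffices that $F$ is not identically zero and vanishes on point masses.*

This covers permutation importance (Breiman, 2001) for a continuous model and loss. It also covers feature–label covariances, and the slopes and leave-one-covariate-out scores of ridge regression with an unpenalized intercept.

### 5.2 Linear Feature Importance

Let $Z=\{(x,y):x\in\mathbb R^d,\ \|x\|_2\le1,\ |y|\le1\}$. Fix $\tau>0$ and set

$$\theta(P)=(\mathbb E_P[xx^\top]+\tau I)^{-1}\mathbb E_P[xy].$$

The disparity of $\theta$ is a regularized form of the LIN-FID of Chang et al.

**Corollary 5.2.** *If $d=1$, then $\rho(\theta)=\tau/(1+\tau)$. If $d\ge2$, detection is hard for each single coefficient $\theta_j$, while the whole vector satisfies*

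$$\frac{\tau}{(1+\tau)\sqrt d}\ \le\ \rho(\theta)\ \le\ \frac{4(1+\tau)}{\sqrt{d-1}}.$$

An oracle can therefore find a subgroup in which *some* fitted parameter changes. It cannot efficiently decide whether there is one in which a *given* parameter changes.

### 5.3 Subgroup Size

For a separable notion, subgroup size can be rewarded smoothly, but it cannot be imposed as a constraint.

**Corollary 5.3.** *Let $F$ be separable and nonconstant, with $d=1$.*

*(a) For $\gamma\in(0,1]$, the score $|g|^\gamma\,\mathrm{FID}(g)$ can be maximized to within $\varepsilon$ with $O_{F,\gamma,\varepsilon}(1)$ calls.*

*(b) For any $0<\alpha_0\le\alpha_L<\alpha_U\le1$ there is $c>0$ such that, for all $s\in(0,c]$, the following are hard to separate:*

- *some subgroup with size in $[\alpha_L,\alpha_U]$ has $\mathrm{FID}>c$;*
- *every subgroup of size at least $\alpha_0$ has $\mathrm{FID}<s$.*

The case $\gamma=1/2$ of (a) is the usual standardized scan statistic. By (b), no oracle-efficient rounding of the distribution of Chang et al. yields, in general, a feasible subgroup with a constant fraction of the optimal disparity.

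### 5.4 Monotone Subgroups and Conjunctions

The class $\mathcal G^*$ is built to defeat all objectives at once. For measures of dependence, a standard class suffices under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). CSC over monotone Boolean functions is a maximum-weight closure problem, which one minimum cut solves (Picard, 1976).

**Theorem 5.4.** *Let $Z=\{0,1\}^2$. Let $F$ be real-valued and continuous on the distributions of full support, and let it vanish there exactly when the two coordinates are independent. Assume SSEH. Then there is $c>0$ such that, for all $s\in(0,c]$, distinguishing $\mathrm{OPT}>c$ from $\mathrm{OPT}<s$ for size-weighted FID over monotone subgroups is NP-hard. On the hard datasets, every monotone subgroup is a conjunction of sensitive attributes.*

Examples include correlation, mutual information, the log odds ratio and the unregularized least-squares slope.

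## 6 Discussion

In the worst case, a CSC oracle reveals the convex hull of the subgroups' record measures and nothing further. This is enough for detection exactly when the notion is Simpson-free, which no nonzero measure of dependence is.

An analyst who needs such a measure has three options. One is to audit a larger vector of statistics that is Simpson-free, as in Corollary 5.2. Another is to accept fractional subgroups, which always reach $\mathrm{OPT}-\varepsilon$ by Lemma B.1, but which may show a disparity that no member of the class has. The third is to use structure of the class or the data that goes beyond the ability to solve CSC.

## Appendix A. Limitations

The classification is a worst-case statement over datasets and classes. Particular classes, including the halfspaces used by Chang et al., may behave differently. In our hard instances the sensitive attributes are not themselves inputs to $F$.

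We treat the notion and the accuracy as fixed, and we assume that the objective and the finitely many test functions of each algorithm can be evaluated. The number of calls in Algorithm 1 can be very large when $Z$ has high dimension. Discontinuous notions, such as quantiles, are outside the classification.

## Appendix B. Computing the Best Attainable Subgroup

**Algorithm 1.** *Input:* a dataset, a CSC oracle, an objective $\Phi$ and an accuracy $\varepsilon$.

1. Choose $\eta>0$ so that $|\Phi(\mu,P)-\Phi(\nu,P)|<\varepsilon$ for all $P$ whenever $\operatorname{dist}(\mu,\nu)\le2\eta$. This is possible by uniform continuity.
2. Fix a finite $\eta$-net $\mathcal N$ of $\mathcal B$ in the uniform norm.
3. For each $v\in\mathcal N$, let $g_v$ be the oracle's answer to the weights $w_i=v(z_i)$.
4. Return the $g_v$ with the largest $\Phi(g_v)$.

**Lemma B.1.** *For every $g\in\mathcal G$, some convex combination $\nu$ of the measures $\mu_{g_v}$ satisfies $\operatorname{dist}(\mu_g,\nu)\le2\eta$. In particular, some such $\nu$ has $\Phi(\nu,P_n)>\mathrm{OPT}-\varepsilon$.*

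*Proof.* By the minimax theorem,

$$\min_\nu\operatorname{dist}(\mu_g,\nu)=\max_{f\in\mathcal B}\min_{v\in\mathcal N}\int f\,d(\mu_g-\mu_{g_v}).$$

Given $f$, take $v$ within $\eta$ of it. The integral is then at most $\int v\,d(\mu_g-\mu_{g_v})+2\eta$, and the first term is nonpositive by the choice of $g_v$. ∎

*Proof of Theorem 4.1(a).* If $\mathrm{OPT}\ge c+\varepsilon$, the lemma gives $\nu$ with $\Phi(\nu,P_n)>c$. Each $\mu_{g_v}$ is at most $P_n$. If every $g_v$ had value below $s$, these measures would form a $(c,s)$-mask. ∎

## Appendix C. NP-Hardness and Oracle Lower Bounds

Theorem 4.1(b) follows from a lemma that does not mention the objective.

**Lemma C.1** (Hiding). *Let $\mu_1,\dots,\mu_m\le P$, and let $\mu$ be a convex combination of them that differs from each. For every sufficiently small $\eta>0$ there are $P',\mu_1',\dots,\mu_m',\mu'$, each within $\eta$ of its counterpart, such that the following instances with $P_n=P'$ are hard to separate.*

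- *No: every nonempty subgroup has measure in $\{\mu_1',\dots,\mu_m'\}$.*
- *Yes: some subgroup has measure $\mu'$, and every nonempty subgroup has measure in $\{\mu',\mu_1',\dots,\mu_m'\}$.*

We prove it in C.1–C.3.

### C.1 Decoys

Write $\mu=\sum_r\lambda_r\mu_r$. Push all the measures forward under a Borel map that sends $Z$ into a finite set and moves each point by at most $\eta/2$. This preserves domination and convex combinations. We then have $P=\sum_bp_b\delta_{z_b}$ and $\mu_r=\sum_bp_bt_{rb}\delta_{z_b}$, with $t_{rb}\in[0,1]$.

Perturb $p$, $\lambda$ and $t$ slightly so that they are rational and $0<t_{rb}<1$. By repeating atoms, make $p$ uniform on $z_1,\dots,z_k$. With $\bar t_b=\sum_r\lambda_rt_{rb}$, this defines

$$P'=\frac1k\sum_b\delta_{z_b},\qquad \mu_r'=\frac1k\sum_bt_{rb}\delta_{z_b},\qquad \mu'=\frac1k\sum_b\bar t_b\delta_{z_b}.$$

Let $D$ be a common denominator of all the $t_{rb}$ and $\bar t_b$, so that they all lie in $[1/D,1-1/D]$. Call $(t,\lambda,D)$ a *pattern*.

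For a multiple $N$ of $D$, take $n=kN$ individuals with distinct sensitive attributes. Divide them into blocks $B_1,\dots,B_k$ of size $N$, and give everyone in $B_b$ the record $z_b$. A *decoy of type $r$* is a set with exactly $t_{rb}N$ members in each $B_b$; its measure is $\mu_r'$. A *target* is a set with exactly $\bar t_bN$ members in each $B_b$; its measure is $\mu'$.

Given weights $w$, let $T_{b,\ell}$ be the $\ell$ heaviest members of $B_b$, with ties broken by index. The set $A_r=\bigcup_bT_{b,\,t_{rb}N}$ is a heaviest decoy of type $r$.

**Lemma C.2.** *If a target $S$ is strictly heavier than every decoy, then for some $b$ and $\ell$,*

$$|S\cap T_{b,\ell}|>\bar t_b\,\ell+N/D^2.\tag{2}$$

*Proof.* Let $h=\sum_r\lambda_r\mathbf 1_{A_r}-\mathbf 1_S$. Then $\langle w,h\rangle<0$, and $h$ sums to zero on each block. Let $w_{b,1}\ge\dots\ge w_{b,N}$ be the weights in $B_b$. Summation by parts gives

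$$\langle w,h\rangle=\sum_b\sum_{\ell=1}^{N-1}(w_{b,\ell}-w_{b,\ell+1})\sum_{i\in T_{b,\ell}}h_i.$$

So some inner sum is negative, which means

$$|S\cap T_{b,\ell}|>\sum_r\lambda_r\min(\ell,\,t_{rb}N).\tag{3}$$

The left side of (3) is at most $\min(\ell,\bar t_bN)$. The right side equals $\ell$ if $\ell\le N/D$, and equals $\bar t_bN$ if $\ell\ge N-N/D$. Hence $N/D<\ell<N-N/D$. In this range, every $t\in[1/D,1-1/D]$ satisfies

$$\min(\ell,tN)-t\ell=\min\{(1-t)\ell,\ t(N-\ell)\}\ge N/D^2.$$

Substituting into (3) gives (2). ∎

### C.2 The Oracle Bound

Let $\mathcal G_0$ be the class of all decoys. Let $\mathcal G_S=\mathcal G_0\cup\{S\}$ for a uniformly random target $S$. These give a No instance and a Yes instance. Let the oracle return the first heaviest $A_r$, unless $S$ is present and strictly heavier.

Fix the coins of an algorithm that makes $Q$ calls. Its queries on $\mathcal G_0$ do not depend on $S$. For each query and each $(b,\ell)$, Hoeffding's (1963) inequality for sampling without replacement bounds the probability of (2) by $e^{-2N/D^4}$.

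By Lemma C.2, the runs on $\mathcal G_0$ and $\mathcal G_S$ differ with probability at most $Qn\,e^{-2N/D^4}$. To separate the two cases, this must be at least $1/3$. Hence $Q=2^{\Omega(n)}$ for all large multiples $n$ of $kD$.

### C.3 A Class with Polynomial-Time CSC

We replace the random target by a Reed–Solomon codeword, concatenated in the standard way with a pairwise independent code.

Fix a pattern and a 3-CNF formula $\varphi$ on $K$ variables. Let $q=2^e$ be the least power of two with $q\ge16KD^8$, and set $N=qD^{e+1}$. Identify each block with $\mathbb F_q\times\mathbb Z_D^e\times\mathbb Z_D$, and write the elements of $\mathbb F_q$ as vectors in $\{0,1\}^e$. For $u\in\mathbb F_q$, define

$$\chi_{b,u}(\alpha,\beta)=\mathbf 1\big\{(\langle\alpha,u\rangle+\beta)\bmod D\ <\ \bar t_bD\big\}.$$

Under uniform $(\alpha,\beta)\in\mathbb Z_D^e\times\mathbb Z_D$, this has mean $\bar t_b$. If $u\ne u'$, then $u-u'$ has a coordinate equal to $\pm1$. The two residues are therefore jointly uniform, so $\chi_{b,u}$ and $\chi_{b,u'}$ are independent.

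For $\sigma\in\{0,1\}^K$, let $p_\sigma(X)=\sum_j\sigma_jX^{j-1}\in\mathbb F_q[X]$. Define a target $S_\sigma$ by

$$S_\sigma\cap B_b=\{(\xi,\alpha,\beta):\ \chi_{b,\,p_\sigma(\xi)}(\alpha,\beta)=1\}.$$

**Lemma C.3.** *Given $T\subseteq B_b$, one can compute in deterministic time $\mathrm{poly}(N)$ a list that contains every $\sigma$ with $|S_\sigma\cap T|>\bar t_b|T|+N/D^2$.*

*Proof.* Put $\gamma=D^{-2}$ and

$$C(\xi,u)=\mathbb E_{\alpha,\beta}\big[\mathbf 1_T(\xi,\alpha,\beta)\,(\chi_{b,u}(\alpha,\beta)-\bar t_b)\big].$$

The functions $\chi_{b,u}-\bar t_b$ are orthogonal, with squared norm at most $1/4$. Bessel's inequality gives $\sum_uC(\xi,u)^2\le1/4$ for each $\xi$. So the set

$$W=\{(\xi,u):C(\xi,u)\ge\gamma/2\}$$

has at most $M=q/\gamma^2$ elements.

For $\sigma$ as in the statement, $\mathbb E_\xi\,C(\xi,p_\sigma(\xi))>\gamma$. Since $C\le1$, the graph of $p_\sigma$ contains more than $\gamma q/2$ points of $W$. Our choice of $q$ gives $\gamma q/2\ge2\sqrt{KM}$.

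We now apply the algorithm of Sudan (1997). By linear algebra, find a nonzero polynomial $R(X,Y)$ that vanishes on $W$ and has $\deg_XR\le\sqrt{KM}$ and $\deg_YR\le\sqrt{M/K}$. One exists because more than $M$ monomials are available. The polynomial $R(X,p_\sigma(X))$ has degree at most $2\sqrt{KM}$ and more roots than that, so it is zero. Hence $Y-p_\sigma(X)$ divides $R$. All factors of this form can be found deterministically in time polynomial in $q$ and $\deg R$. ∎

**The class.** A *descriptor* is a string $I=(\varphi,t,\lambda,D,1^n)$, where $(t,\lambda,D)$ is a pattern and $n=kN$ is as above. Sensitive attributes are bit strings, some of which encode pairs $(I,i)$ with $i\in[n]$. The class $\mathcal G^*$ consists of the empty set and, for every descriptor $I$, the following subsets of $\{I\}\times[n]$:

- all decoys of the pattern of $I$;
- all $S_\sigma$ for which $\sigma$ satisfies $\varphi$.

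This class does not depend on $Z$ or on any objective.

**Lemma C.4.** *CSC over $\mathcal G^*$ is solvable exactly in deterministic polynomial time, for all datasets and rational weights.*

*Proof.* Treat each descriptor $I$ that occurs in the dataset separately. Give each $i\in[n]$ the total weight of the individuals with attribute $(I,i)$, which is zero if there are none. Compute the decoys $A_r$. Apply Lemma C.3 to each of the $n$ sets $T_{b,\ell}$, and keep $S_\sigma$ for each listed $\sigma$ that satisfies $\varphi$.

By Lemma C.2, every subgroup belonging to $I$ that is heavier than all the $A_r$ is kept. Subgroups belonging to absent descriptors have weight zero. So the heaviest of the empty set and all these candidates is optimal. The time is polynomial because $I$ contains $n$ in unary. ∎

To finish the proof of Lemma C.1, fix the pattern of C.1. Map a formula $\varphi$ to the dataset with one individual $(I,i)$ for each $i\in[n]$, carrying the record of its block. Its size is polynomial in $|\varphi|$, since $D$ is fixed and $N=D\,q^{1+\log_2D}$. It is a Yes instance if $\varphi$ is satisfiable and a No instance otherwise. ∎

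### C.4 Proof of Theorem 4.1(b)

Apply Lemma C.1 to the mask. For small $\eta$, continuity gives $\Phi(\mu_r',P')<s$ for all $r$, and $\Phi(\mu',P')=c+\varepsilon$ for some $\varepsilon>0$. The empty subgroup has value $0<s$. This proves the claim about separation.

On a Yes instance, a search algorithm must return a subgroup of measure $\mu'$. We can check the measure of an output $g$ by counting. We can check that it belongs to the class with one CSC call, using the weights $2g(a_i)-1$. A search algorithm would therefore separate the two cases. ∎

**Tightness in the VC dimension.** The classes of C.2 have VC dimension at most $n$. So $2^{\Omega(V)}$ calls are needed for classes of dimension at most $V$.

Conversely, fix an optimal subgroup $g^*$. Sample $O((V/\eta)\log(1/\eta))$ individuals, and query every $\pm1$ weighting of the sample. One of the answers agrees with $g^*$ on the sample. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $2/3$ every such subgroup differs from $g^*$ on at most $\eta n$ individuals. Hence $2^{O(V)}$ calls attain $\mathrm{OPT}-\varepsilon$ for any objective.

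## Appendix D. Proof of the Classification

*Proof of Theorem 4.2(a).* Let $\nu=\sum_r\lambda_r\mu_r$ be a nonzero convex combination. Then $\nu/|\nu|$ is the mixture of the distributions $\mu_r/|\mu_r|$ with weights $\lambda_r|\mu_r|/|\nu|$, where terms with $\mu_r=0$ are omitted. By (1),

$$\sum_r\lambda_r\Phi_F(\mu_r,P)\ge\rho(F)\,\Phi_F(\nu,P).$$

Together with Lemma B.1, this gives the guarantee for Algorithm 1.

Now let $\rho'>\rho(F)$. Choose $P_0$ and $\bar P=\sum_{r=1}^m\lambda_rP_r$ whose ratio in (1) is below $\rho'$. Choose numbers $e_r>\|F(P_r)-F(P_0)\|$ and $\Delta<\|F(\bar P)-F(P_0)\|$ such that $E:=\sum_r\lambda_re_r<\rho'\Delta$. Put

$$P=(1-\eta)P_0+\frac\eta m\sum_{r=1}^mP_r.$$

For small $\eta>0$, the inequalities defining $e_r$ and $\Delta$ still hold with $P$ in place of $P_0$.

Let $s=(\eta/m)\min_re_r$ and $\mu_r=(s/e_r)P_r$. Then $\mu_r\le P$ and $\Phi_F(\mu_r,P)<s$. The convex combination

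$$\sum_r\frac{\lambda_re_r}{E}\,\mu_r=\frac sE\,\bar P$$

has value greater than $s\Delta/E>s/\rho'$. This is an $(s/\rho',s)$-mask, so Theorem 4.1(b) applies. ∎

*Proof of Theorem 4.2(b).* By Theorem 4.1(a), it suffices to show that for some $s>0$ there is no $(c/2,s)$-mask. Suppose instead that there is a $(c/2,1/j)$-mask $(P^j,(\mu_r^j)_r,\mu^j)$ for every large $j$. Pass to a subsequence with $P^j\to P$ and $\mu^j\to\mu$. Then $\Phi_F(\mu,P)\ge c/2$.

Domination is preserved under weak limits, and $\Phi_F$ is continuous. So every limit point of the $\mu_r^j$ as $j\to\infty$ lies in the closed set $K_P$. By compactness, $\max_r\operatorname{dist}(\mu_r^j,K_P)\to0$.

Since $K_P$ is convex, the distance to it is a convex function. Hence $\operatorname{dist}(\mu^j,K_P)\to0$, and $\mu\in K_P$. This is a contradiction. ∎

*Proof of Theorem 4.2(c).* Take $\mu_1,\mu_2\in K_P$ and a convex combination $\mu\notin K_P$. Fix $0<c<\Phi_F(\mu,P)$. These measures form a $(c,s)$-mask for every $s\in(0,c]$.

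Both $\mu_1$ and $\mu_2$ are nonzero, since otherwise $\mu$ would be a multiple of one of them and would lie in $K_P$. Unweighted FID is continuous at nonzero measures, so Lemma C.1 gives the last claim as well. ∎

*Proof of Theorem 4.3(a).* If $F$ is separable, the triangle inequality gives $\rho(F)=1$.

Conversely, suppose $\rho(F)=1$. Taking $P_0$ in (1) to be a minimizer of $F$ gives $F(\sum\lambda_rP_r)\le\sum\lambda_rF(P_r)$. Taking a maximizer gives the reverse inequality. Each of these is trivial when its denominator vanishes. Therefore $F(P)=\int F(\delta_z)\,dP(z)$ for finitely supported $P$, and by continuity for all $P$. ∎

*Proof of Theorem 4.3(b).* The set $K_P$ is the intersection of $\{\mu\le P\}$ with the cone over a level set. So convex level sets imply that $F$ is Simpson-free.

Conversely, write $P_t=(1-t)P_0+tP_1$, and suppose $F(P_0)=F(P_1)\ne F(P_{t^*})$. The intermediate value theorem gives $0<t_1<t^*<t_2<1$ with

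$$F(P_{t_1})=F(P_{t_2})\ne F(P_{t^*}).$$

Put $P=P_{t_1}$ and $\kappa=\min(t_1,1-t_1)$. Then $\kappa P_t\le P$ for all $t\in[0,1]$. The set $K_P$ contains $\kappa P_{t_1}$ and $\kappa P_{t_2}$ but not $\kappa P_{t^*}$, so it is not convex. ∎

*Proof of Theorem 4.3(c).* We extend the usual linearization of a ratio objective (Dinkelbach, 1967).

The sets $\{F\le u\}$ and $\{F\ge u\}$ are convex. Indeed, a segment that left one of them and returned would, by the intermediate value theorem, violate the convexity of $\{F=u\}$. They are also compact. So for $u<u'$ in the range of $F$, the Hahn–Banach theorem gives a continuous $v$ such that $\int v\,dP\le0$ on $\{F\le u\}$ and $\int v\,dP>0$ on $\{F\ge u'\}$.

Call the oracle with weights $v(z_i)$. If its answer $g$ has positive weight, then $F(P_g)>u$. Otherwise every nonempty subgroup has $F(P_g)<u'$.

Start from the interval $[\min F,\max F]$ and a nonempty subgroup, found with unit weights. Let $u$ and $u'$ trisect the current interval. Each call shrinks the interval containing $\max_gF(P_g)$ by a factor $2/3$, and leaves us with a subgroup whose value is at least the lower endpoint. Do this for $F$ and for $-F$, and return the subgroup with the larger FID. ∎

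## Appendix E. Dependence, Linear Importance and Size

*Proof of Corollary 5.1.* By continuity, $F(\bar P)\ne0$ for some finitely supported $\bar P$. Let $P$ be the product of its marginals, so that $F(P)=0$. For some $\kappa>0$ we have $\kappa\delta_z\le P$ for every $z$ in the support of $\bar P$.

Point masses are product distributions, so each such $\kappa\delta_z$ lies in $K_P$. Their convex combination $\kappa\bar P$ does not, and Theorem 4.2(c) applies.

For $d=1$, the zero level set contains all point masses but not $\bar P$. It is therefore not convex, and Theorem 4.3(b) shows that $F$ is not Simpson-free. ∎

*Proof of Corollary 5.2.* Fix $\theta_0=\theta(P_0)$ and define

$$G(P)=\mathbb E_P[x(y-x^\top\theta_0)]-\tau\theta_0=(\mathbb E_P[xx^\top]+\tau I)(\theta(P)-\theta_0).$$

The map $G$ is affine in $P$, and the matrix has eigenvalues in $[\tau,1+\tau]$. For $\bar P=\sum_r\lambda_rP_r$,

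$$\|\theta(\bar P)-\theta_0\|\le\frac{\|G(\bar P)\|_2}{\tau}\le\frac1\tau\sum_r\lambda_r\|G(P_r)\|_2\le\frac{(1+\tau)\sqrt d}{\tau}\sum_r\lambda_r\|\theta(P_r)-\theta_0\|.$$

This is the lower bound on $\rho(\theta)$, for every $d\geq1$.

For $d=1$, take $P_0=\delta_{(0,0)}$ and the mixture $(1-\lambda)\delta_{(0,0)}+\lambda\delta_{(1,1)}$. The ratio in (1) is $(\lambda+\tau)/(1+\tau)$. Letting $\lambda\to0$ gives equality.

For $d\ge2$, let $v=(0,1,\dots,1)/\sqrt{d-1}$. Let $P_1$ be the point mass at $(v,1)$, and let $P_0=P_2$ be the point mass at $((e_1+v)/\sqrt2,\,0)$. Then $\theta(P_1)=v/(1+\tau)$ and $\theta(P_2)=0$. In the basis $(e_1,v)$, the even mixture $\bar P$ has

$$\mathbb E[xx^\top]=\frac14\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad \mathbb E[xy]=\begin{pmatrix}0\\1/2\end{pmatrix},\qquad\text{so}\qquad\theta_1(\bar P)=\frac{-1}{1+8\tau+8\tau^2}.$$

The first coefficient vanishes at $P_1$ and $P_2$ but not at $\bar P$. By Theorems 4.3(b) and 4.2(c), detection is hard for it, and by symmetry for every coefficient. The same mixture gives

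$$\rho(\theta)\le\frac{1+8\tau+8\tau^2}{2(1+\tau)\sqrt{d-1}}\le\frac{4(1+\tau)}{\sqrt{d-1}}.\qquad∎$$

The hardness does not depend on regularization. The ordinary least-squares slope is continuous near the population and the three rows of Section 1.1, so Lemma C.1 applies to it directly.

*Proof of Corollary 5.3.* Write $F(P)=\int f\,dP$.

For (a), the score is an objective. Its sublevel set at $c$ is

$$\Big\{\mu:\ \Big|\int(f-F(P))\,d\mu\Big|\le c\,|\mu|^{1-\gamma}\Big\}.$$

The left side of the inequality is convex in $\mu$ and the right side is concave, so the set is convex. Hence there is no $(c,c)$-mask for any $c$, and Theorem 4.1(a) applies.

For (b), choose $z,z'$ with $f(z)\ne f(z')$. Set

$$\mu_1=\tfrac{\alpha_0}{2}\,\delta_z,\qquad \mu_2=P=\mu_1+\big(1-\tfrac{\alpha_0}{2}\big)\delta_{z'}.$$

Let $\mu$ be their convex combination of mass $\bar\alpha=(\alpha_L+\alpha_U)/2<1$. Its FID is

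$$\frac{\alpha_0}{2}\Big(\frac1{\bar\alpha}-1\Big)\,|f(z)-f(z')|=:2c>0.$$

The measure $\mu_1$ has mass below $\alpha_0$, and $\mu_2$ has FID zero. Apply Lemma C.1 with $\eta$ small. ∎

## Appendix F. Monotone Subgroups

We use Lemma 9 of Manurangsi (2017). Assuming SSEH, for every $\delta>0$ it is NP-hard to distinguish bipartite graphs with sides $V_1,V_2$ of size $N$ that contain $K_{(1/2-\delta)N,\,(1/2-\delta)N}$ from those that contain no $K_{\delta N,\,\delta N}$.

*Proof of Theorem 5.4.* Given such a graph, order the set $U=V_1\cup V_2\cup\{\top\}$ as follows. The element $\top$ is above everything. An element of $V_1$ is above an element of $V_2$ exactly when the two are not adjacent. A set containing $\top$ is then upward closed exactly when the vertices it omits from $V_1$ and those it includes from $V_2$ form a biclique. Every nonempty upward closed set contains $\top$.

Give $u\in U$ the attribute vector $(\mathbf 1\{u\not\preceq u'\})_{u'\in U}$. The coordinatewise order on these vectors is the order on $U$. So the monotone subgroups are exactly the upward closed sets. Each of them is the conjunction of the attributes indexed by the elements it omits.

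Build a dataset of $9N$ individuals:

- with the attributes of $\top$, include $N$ copies of each of the four records;
- for each vertex of $V_1$, include the records $(1,1)$ and $(1,0)$;
- for each vertex of $V_2$, include the records $(1,1)$, $(1,1)$ and $(0,1)$.

Consider a nonempty subgroup that omits a fraction $p_1$ of $V_1$ and includes a fraction $p_2$ of $V_2$. Its counts, divided by $N$, are

$$n_{11}=2-p_1+2p_2,\qquad n_{10}=2-p_1,\qquad n_{01}=1+p_2,\qquad n_{00}=1.$$

These are positive, and

$$n_{11}n_{00}-n_{10}n_{01}=p_1p_2.$$

The whole dataset has $p_1=0$, so $F(P_n)=0$. The subgroup's FID is therefore a fixed continuous function $H(p_1,p_2)$ on $[0,1]^2$ that vanishes exactly when $p_1p_2=0$. The subgroup's size is at least $4/9$.

Let $c=\frac13\min_{[1/4,1]^2}H>0$. Given $s$, choose $\delta\le1/4$ so that $H<s$ whenever $\min(p_1,p_2)\le\delta$. Graphs of the first kind give $\mathrm{OPT}>c$, and graphs of the second kind give $\mathrm{OPT}<s$. ∎
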